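# Evolution Problems Governed by Convex Normal Integrands without Regularity in Time

Claude

*Autonomous unpublished manuscript*

We solve the Cauchy problem for $-\dot u\in\partial f_t(u)+\mathrm N_{C(t)}(u)$, where $f$ is a convex normal integrand with an integrable affine minorant and the closed convex sets $C(t)$ depend arbitrarily on $t$. Solutions are understood in a variational sense. They jump by projection, and they stay in the closure of the set of points visited by feasible continuous paths of bounded variation and finite energy. In finite dimensions, one such path suffices for existence, uniqueness and nonexpansive dependence on the initial point. In a separable Hilbert space, the same holds when the path can be thickened along a subspace of finite codimension. Finite codimension cannot be relaxed, and uniqueness may fail even when the integral function $I_f$ is Lipschitz.

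*Keywords:* Convex normal integrands, integral functions, evolution inclusions, sweeping process, qualification conditions.

*2020 Mathematics Subject Classification:* 34G25, 34A60, 47J35, 49J52.

## 1. Introduction

Let $X$ be a real separable Hilbert space, $T:=[0,1]$, and $f:T\times X\to\mathbb R\cup\{+\infty\}$ a convex normal integrand. Hantoute and Jourani [6] describe the subdifferential of $I_f(x):=\int_Tf_t(x)\,dt$ assuming only that $f$ has an integrable affine minorant. When the associated functional on $L^\infty(T,X)$ is norm-continuous at a constant function, their description reduces to the classical formula

$$\partial I_f(x)=\int_T\partial f_t(x)\,dt+\mathrm N_{\operatorname{dom}I_f}(x).\tag{1}$$

This calculus uses nothing about the dependence on $t$ beyond measurability. We ask whether measurability is still enough when the subgradients act one after another in time, that is, for the problem

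$$-\dot u(t)\in\partial f_t(u(t))+\mathrm N_{C(t)}(u(t)),\qquad u(0)=x.\tag{2}$$

Here $(C(t))_{t\in T}$ is an arbitrary family of closed convex sets. We keep the minorant condition of [6], in the equivalent form (see [6, Proposition 3.1])

$$f_t(x)\ge-\beta(t)(1+\|x\|)\quad\text{for all }t,x,\text{ with }0\le\beta\in L^1(T).\tag{3}$$

Let $\mathcal Y$ be the set of *admissible paths*. These are the continuous functions $y:T\to X$ of bounded variation with $y(t)\in C(t)$ for all $t$ and $\int_Tf_t(y(t))\,dt<+\infty$. Put

$$D^0(t):=\{y(t):y\in\mathcal Y\},\qquad D(t):=\operatorname{cl}D^0(t).\tag{4}$$

If $\mathcal Y\ne\emptyset$, every absolutely continuous solution of (2) is admissible, and so takes its values in $D(t)$. These sets play the part of $\operatorname{dom}I_f$ in (1).

Write $[g]_s^t:=g(t)-g(s)$, and let $P_S$ be the projection onto $S$. By a *solution* on $[a,b]\subset T$ we mean a bounded right-continuous selection $u$ of $D$, with $t\mapsto f_t(u(t))$ integrable, such that

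$$\Big[\tfrac12\|u-y\|^2\Big]_s^t\le\int_s^t\langle y-u,dy\rangle+\int_s^t\big(f_\tau(y)-f_\tau(u)\big)d\tau\quad(y\in\mathcal Y,\ a\le s<t\le b),\tag{5}$$

$$u(t)=\lim_{s\uparrow t}P_{D(t)}u(s)\qquad(a<t\le b).\tag{6}$$

Inequality (5) is the usual weak formulation of evolution variational inequalities [3, 11]. Condition (6) is Moreau's jump rule [14], written so that $u$ need not have left limits.

Our main result (Theorem 4.2) states that, **if $X$ is finite-dimensional, (3) holds and $\mathcal Y\neq\emptyset$, then exactly one solution starts from each point of $D(0)$, and the distance between two solutions is nonincreasing.**

The same is true in infinite dimensions if there are $y_0\in\mathcal Y$, $r_0>0$, $m_0\in L^1(T)$ and a closed subspace $X_0$ *of finite codimension* such that

$$y_0(t)+h\in C(t)\ \text{ and }\ f_t(y_0(t)+h)\le m_0(t)\quad\text{for all }t\in T,\ h\in X_0,\ \|h\|\le r_0.\tag{7}$$

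In finite dimensions one takes $X_0=\{0\}$. For $X_0=X$, $C\equiv X$ and constant $y_0$, condition (7) is the continuity assumption behind (1).

Under (3) and (7), the solution coincides with the absolutely continuous one whenever the latter exists. In general it is approximately differentiable almost everywhere and satisfies

$$-\dot u(t)\in\partial(f_t+\mathrm i_{D(t)})(u(t))\quad\text{for a.e. }t.\tag{8}$$

If the graph of $D$ is closed from the left, the solution is continuous and (5) alone determines it. In finite dimensions it is then also the uniform limit of the Moreau–Yosida regularizations of (8).

Condition (7) is optimal in the following sense (Theorem 5.2). An integrable upper bound for $f_t$ on a bounded closed convex symmetric set $B$ guarantees existence and uniqueness if and only if $B$ contains a ball of a closed subspace of finite codimension. Our counterexample has a Lipschitz integral function. It comes from the difference between weak and strong integrals stressed in [6, Example 4.6].

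The well-posedness results for (2) that we know of fall into three groups.

* The first controls the variation of the data in time: see Moreau [14] for moving sets, [8, 16] for functions, and [4, 10, 18] for monotone operators.
* The second replaces this control by a nonempty interior together with continuity or lower semicontinuity in time: see Monteiro Marques [13] and the references therein, and [7] for polyhedra under a Slater condition.
* The third allows measurable dependence but imposes growth or integrability conditions on the operators [1, 11].

Weak solutions can be obtained more generally [2, 3], but they need not be unique [12]. In finite dimensions, Theorem 4.2 needs none of these three types of hypothesis. Its solutions may have infinite variation, so compactness in spaces of functions of bounded variation is not available.

We argue instead by induction on the codimension of $D(t)$. On the closed set of times where this codimension is largest, there is an inner ball relative to a moving subspace. The complementary intervals are handled by the induction hypothesis. This scheme is modelled on Denjoy's totalization [17]. Estimating variation by means of an inner ball is a classical device [13].

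Section 2 contains notation and the construction of the moving subspaces. Approximate solutions are compared and constructed in Section 3. The main theorem and its consequences are given in Section 4, and the optimality of (7) in Section 5.

## 2. Notation and preliminary results

A *convex normal integrand* is a Lebesgue$\,\otimes\,$Borel measurable function $f$ such that each $f_t$ is proper, convex and lower semicontinuous. The indicator function and normal cone of $S$ are $\mathrm i_S$ and $\mathrm N_S$. Integrable bounds may be infinite on a negligible set. **Conditions (3) and (7) are assumed in Sections 2–4.**

A *path* is a continuous function of bounded variation on a compact interval. Its differential measure $dy$ and its variation measure $|dy|$ have no atoms, and the usual product rule holds for paths [15]. A bounded measurable function $z$ has *finite energy* if $f_t(z):=f_t(z(t))$ is integrable.

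For a path $y$ of finite energy, define the finite atomless measure

$$\rho_y:=|dy|+\big(|f_t(y)|+\beta(t)(1+\|y(t)\|)\big)dt.\tag{9}$$

By (3), for every bounded Borel function $z$ and every Borel set $E$,

$$\int_E\langle y-z,dy\rangle+\int_E\big(f_t(y)-f_t(z)\big)dt\le\int_E(1+\|y-z\|)\,d\rho_y.\tag{10}$$

The sets $\mathcal Y$, $D^0(t)$ and $D(t)$ are convex. A path of finite energy on $[s,t]$ with values in $D^0$ extends to an admissible path, by attaching admissible paths at both ends.

Let $L(t)$ be the affine hull of $D^0(t)$. It contains $y_0(t)+X_0$. Hence it is closed, contains $D(t)$, and has finite codimension $k(t)\le\operatorname{codim}X_0$. We also set $\Omega(\omega):=2\omega+\sqrt{2\omega}$.

**Lemma 2.1.** (i) *Let $g:[a,b]\to\mathbb R$. Suppose that $g\le g(s)$ on a right neighborhood of each $s<b$, and that $g(t)\le\liminf_{s\uparrow t}g(s)$ for each $t>a$. Then $g$ is nonincreasing.*

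(ii) *Let $e:[a,b]\to X$ be bounded and Borel, and let $\rho$ be a finite nonnegative measure. If $[\frac12\|e\|^2]_a^t\le\int_{]a,t]}(1+\|e\|)\,d\rho$ for all $t$, then $\sup\|e\|\le\|e(a)\|+\Omega(\rho(]a,b]))$.*

**Proof.** (i) Fix $s<t$. The set $\{\tau\in[s,t]:g(\tau)\le g(s)\}$ contains its supremum by the second assumption. By the first, this supremum is $t$.

(ii) With $M:=\sup\|e\|$ and $\omega:=\rho(]a,b])$, we have $M^2\le\|e(a)\|^2+2(1+M)\omega$. Solving for $M$ gives the bound. □

**Lemma 2.2.** *Every $t_0\in T$ has a compact interval neighborhood $J$ in $T$ with the following property. There are $\bar y\in\mathcal Y$, $r>0$, $m\in L^1(T)$ and orthogonal projections $Q(t)$, $t\in J$, forming a path for the operator norm, such that $\operatorname{codim}Q(t)X=k(t_0)$ and*

$$\bar y(t)+Q(t)h\in D^0(t),\qquad f_t(\bar y(t)+Q(t)h)\le m(t)\qquad(t\in J,\ \|h\|\le r).\tag{11}$$

*Moreover, $k\le k(t_0)$ on $J$, the set $K:=\{t\in J:k(t)=k(t_0)\}$ is closed, and $L(t)=\bar y(t)+Q(t)X$ for $t\in K$.*

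We call these data a *frame* at $t_0$.

**Proof.** Let $P$ be the projection onto the finite-dimensional space $X_0^\perp$. Choose $y_1,\dots,y_n\in\mathcal Y$ such that the vectors $e_i(t):=P(y_i(t)-y_0(t))$ form, at $t=t_0$, a basis of $P(L(t_0)-y_0(t_0))$. They remain independent on a compact interval neighborhood $J$ of $t_0$.

Let $Q(t)$ be the projection onto $X_0\oplus\operatorname{span}\{e_i(t)\}$. It depends smoothly on the $e_i(t)$, so it is a path. Put $\bar y:=\frac1{n+1}\sum_{i=0}^ny_i$. We can write

$$Q(t)h=h_0+\sum_{i=1}^n\lambda_i(y_i(t)-y_0(t)),\qquad h_0\in X_0,\quad\|h_0\|+\sum|\lambda_i|\le M\|h\|,$$

with $M$ independent of $t\in J$. For small $h$, the point $\bar y(t)+Q(t)h$ is therefore a convex combination of $y_1(t),\dots,y_n(t)$ and a point $y_0(t)+h'$, where $h'\in X_0$ and $\|h'\|\le r_0$. Since $y_0+h'\in\mathcal Y$, this gives (11) with $m:=|m_0|+\sum|f_t(y_i)|$.

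By (11), $L(t)\supset\bar y(t)+Q(t)X$ on $J$. Thus $k\le k(t_0)$ on $J$, and the two affine spaces agree on $K$. As $t_0$ is arbitrary, $k$ is upper semicontinuous, so $K$ is closed. □

Given $p\in\mathcal Y$ and $\delta\in[0,\frac12]$, we shall use the contracted sets

$$\mathcal Y_\delta:=(1-\delta)\mathcal Y+\delta p\subset\mathcal Y,\qquad D_\delta(t):=(1-\delta)D(t)+\delta p(t)\subset D(t).$$

**Lemma 2.3.** *Let $v:[a,b[\to X$ be Borel and bounded on compact subintervals. Suppose that, for some finite nonnegative measure $\nu$,*

$$\Big[\tfrac12\|v-y\|^2\Big]_s^t\le\int_{]s,t]}(1+\|v-y\|)\,d(\rho_y+\nu)\qquad(y\in\mathcal Y_\delta,\ a\le s<t<b).\tag{12}$$

*Then $v$ is bounded, and $Qv$ has bounded variation on $J\cap[a,b[$ for every frame. The limits $\lim_{s\uparrow b}P_{L(b)}v(s)$ and $x_b:=\lim_{s\uparrow b}P_{D_\delta(b)}v(s)$ exist, and*

$$\limsup_{s\uparrow b}\langle x_b-v(s),x_b-z\rangle\le0\quad\text{for all }z\in D_\delta(b).\tag{13}$$

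**Proof.** Boundedness follows from Lemma 2.1(ii). Given a frame, put $y^\circ:=(1-\delta)\bar y+\delta p$ and $e:=v-y^\circ$. By (11), the paths $y=y^\circ+Qh$ with $\|h\|\le r/2$ extend from $J$ to elements of $\mathcal Y_\delta$. Their measures $\rho_y$ have a common finite majorant on $J$.

Expanding the square in (12), we find a finite measure $\rho$, independent of $h$, such that

$$-\langle[Qe]_s^t,h\rangle\le\rho(]s,t])-\Big[\tfrac12\|e\|^2\Big]_s^t .$$

Take the supremum over $h$ and sum over a partition. This shows that $Qe$, and hence $Qv$, has bounded variation.

For a frame at $b$, it follows that $Q(b)v(s)$ converges as $s\uparrow b$. So does $P_{L(b)}v(s)$. Since $P_{D_\delta(b)}=P_{D_\delta(b)}\circ P_{L(b)}$, the limit $x_b$ exists. Finally, (13) follows from the variational characterization of the projection. □

## 3. Approximate solutions

Our approximate solutions are paths on a right neighborhood of every point. They may consist of infinitely many such pieces, and their total variation may be infinite.

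**Definition 3.1.** Let $I$ be $[a,b]$ or $[a,b[$, and let $\nu$ be a finite nonnegative measure on $I\setminus\{a\}$. Let $v$ be a selection of $D^0$ on $I$ that is bounded on compact subintervals. We call $v$ a *$\delta$-approximate solution with defect $\nu$* if the following hold.

(a) Each $s\in[a,b[$ has a right neighborhood on which $v$ is a path of finite energy. Moreover, for $t$ in this neighborhood and every bounded Borel selection $z$ of $D$,

$$\int_s^t\langle v-z,dv\rangle+\int_s^t\big(f_\tau(v)-f_\tau(z)\big)d\tau\le\int_{]s,t]}(1+\|v-z\|)\,d\nu.\tag{14}$$

(b) For each $t\in I\setminus\{a\}$ and $z\in D_\delta(t)$,

$$\limsup_{s\uparrow t}\langle v(t)-v(s),v(t)-z\rangle\le\nu(\{t\})(1+\|v(t)-z\|).\tag{15}$$

For $\delta=0$ we simply say *approximate solution*. We write $|\nu|$ for the total mass of $\nu$.

An approximate solution is $\delta$-approximate for all $p$ and $\delta$. Approximate solutions with matching endpoints can be concatenated, and their defects add. By (10), every $y\in\mathcal Y$ is an approximate solution with defect $\rho_y$.

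**Lemma 3.2.** *A $\delta$-approximate solution $v$ has finite energy on compact subintervals. For $y\in\mathcal Y_\delta$ and $s<t$ in $I$,*

$$\Big[\tfrac12\|v-y\|^2\Big]_s^t\le\int_s^t\langle y-v,dy\rangle+\int_s^t\big(f_\tau(y)-f_\tau(v)\big)d\tau+\int_{]s,t]}(1+\|v-y\|)\,d\nu.\tag{16}$$

*In particular, $v$ satisfies (12).*

**Proof.** Replace $f_\tau(v)$ in (16) by the integrable function $\min\{f_\tau(v),n\}$. Let $g(t)$ be the left side minus the right side, for $s=a$.

The first assumption of Lemma 2.1(i) follows from (14) with $z=y$. The second follows from (15) with $z=y(t)$, the continuity of $y$, and the inequality

$$\tfrac12\|e\|^2-\tfrac12\|e'\|^2\le\langle e-e',e\rangle.\tag{17}$$

Thus $g$ is nonincreasing, and we let $n\to\infty$. The last assertion follows from (10). □

**Lemma 3.3.** *Let $v$ be an approximate solution on $[a,b]$ with defect $\nu$. Let $u$ be either an approximate solution with defect $\nu'$, or a solution, in which case we put $\nu':=0$. Then*

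$$\sup_{[a,b]}\|u-v\|\le\|u(a)-v(a)\|+\Omega(|\nu|+|\nu'|).\tag{18}$$

**Proof.** By Lemma 2.1(ii), it suffices to prove that

$$g(t):=\tfrac12\|u(t)-v(t)\|^2-\int_{]a,t]}(1+\|u-v\|)\,d(\nu+\nu')$$

is nonincreasing. We check the assumptions of Lemma 2.1(i).

Let $t>s$ be close to $s$. If $u$ is an approximate solution, add (14) for $v$ with $z=u$ to (14) for $u$ with $z=v$. If $u$ is a solution, extend $v|_{[s,t]}$ to an admissible path, use it in (5), and apply (14) with $z=u$. In both cases $g(t)\le g(s)$.

By (6), a solution satisfies (15) with $\delta=0$ and zero defect. So in both cases we may add (15) for $v$ with $z=u(t)$ to (15) for $u$ with $z=v(t)$. Then (17) gives $g(t)\le\liminf_{s\uparrow t}g(s)$. □

Call $[a,b]$ *solvable* if, for all $x\in D^0(a)$ and $\varepsilon>0$, there is an approximate solution on $[a,b]$ with $v(a)=x$ and $|\nu|\le\varepsilon$.

**Lemma 3.4.** *If all compact subintervals of $]a,b[$ are solvable, then so is $[a,b]$.*

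**Proof.** Let $x=y(a)$ with $y\in\mathcal Y$. Follow $y$ on $[a,a_1]$, where $a_1\in\,]a,b[$ satisfies $\rho_y([a,a_1])\le\varepsilon/4$. Choose $a_n\uparrow b$, and continue on $[a_n,a_{n+1}]$ with defect at most $2^{-n-2}\varepsilon$. This defines $v$ on $[a,b[$.

Let $x_b\in D(b)$ be given by Lemma 2.3 with $\delta=0$, and choose $v(b)\in D^0(b)$. We have

$$\langle v(b)-v(s),v(b)-z\rangle=\langle x_b-v(s),x_b-z\rangle+\langle x_b-v(s),v(b)-x_b\rangle+\langle v(b)-x_b,v(b)-z\rangle .$$

By (13) and the boundedness of $v$, condition (15) holds at $b$ with an atom of mass $O(\|v(b)-x_b\|)$. This mass is at most $\varepsilon/2$ if $v(b)$ is close enough to $x_b$. □

The next result is the main step of the paper.

**Proposition 3.5.** *Every compact subinterval of $T$ is solvable.*

**Proof.** We show by induction on $n\ge0$ that $[a,b]$ is solvable whenever $k\le n$ on $[a,b]$. By compactness and concatenation, we may assume that $[a,b]\subset J$ for a frame at a point $t_0$ with $k(t_0)\le n$.

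Replace $K$ by $K\cap[a,b]$. On $[a,b]\setminus K$ we have $k\le n-1$, so this set is empty when $n=0$. By the induction hypothesis and Lemma 3.4, every subinterval whose interior misses $K$ is solvable. We may therefore assume that $a<b$ both belong to $K$. The components of $[a,b]\setminus K$ will be called *gaps*.

Fix $x\in D^0(a)$ and $\delta\in\,]0,\frac12]$, and take $p:=\bar y$. We construct a $\delta$-approximate solution in Steps 1–3 and convert it into an approximate solution in Step 4.

**Step 1. Crossing a gap.** For $t\in K$ we have $D_\delta(t)\subset D^0(t)$. Indeed, take $z\in D(t)$ and a point $z'\in D^0(t)$ close to it. Then $h:=\frac{1-\delta}\delta(z-z')$ lies in $Q(t)X$ and satisfies $\|h\|\le r$. Hence

$$(1-\delta)z+\delta\bar y(t)=(1-\delta)z'+\delta(\bar y(t)+Q(t)h)\in D^0(t).$$

Now suppose that $c'\in K$ and that $]c,c'[$ misses $K$. From any point of $D^0(c)$, take an approximate solution on $[c,c']$ with arbitrarily small defect. Redefine its final value as $\lim_{s\uparrow c'}P_{D_\delta(c')}v(s)$. By Lemma 2.3, we obtain a $\delta$-approximate solution that ends in $D_\delta(c')$, with no larger defect.

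**Step 2. Local continuation.** *Let $c\in K$ with $c<b$, and let $x'\in D_\delta(c)$. There is $c'\in K$, $c'>c$, such that for every $\eta>0$ some $\delta$-approximate solution on $[c,c']$ starts at $x'$, ends in $D_\delta(c')$, and has defect at most $\eta$.*

If $c$ is the left end of a gap, this is Step 1. Assume that $K$ accumulates at $c$ from the right. Put $R:=\delta r/8$, and choose $\hat y\in\mathcal Y_\delta$ with $\|\hat y(c)-x'\|\le R$. Define

$$\varphi_t(h):=f_t(\hat y(t)+Q(t)h).$$

For $\|h\|\le8R$, (11) and convexity show that $\hat y(t)+Q(t)h\in D^0(t)$. Together with (3), they also give an integrable bound for $|\varphi_t(h)|$, uniform in $h$. Hence there is $\Lambda\in L^1$ such that, for a.e. $t$, the convex function $\varphi_t$ satisfies $|\varphi_t|\le\Lambda(t)$ and is $\Lambda(t)$-Lipschitz on the ball of radius $4R$.

Choose $\omega>0$ with $\Omega(2\omega)\le R$. Then choose $c'\in K$, $c'>c$, with $\rho_{\hat y}([c,c'])\le\omega$. We may suppose that $\eta\le\omega$. By Lemmas 3.2 and 2.1(ii), any $\delta$-approximate solution on $[c,t]\subset[c,c']$ that starts at $x'$ and has defect at most $\eta$ satisfies

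$$\|v-\hat y\|\le2R.\tag{19}$$

For $\theta>0$, to be fixed below, choose points $c=s_0<\dots<s_N=c'$ of $K$ such that each $]s_i,s_{i+1}[$ either has length at most $\theta$ or is a gap. For instance, take the first and last points of $K$ in each cell of a grid of mesh at most $\theta$. We define $v$ successively on these intervals. On an interval longer than $\theta$ we use Step 1, with defect at most $\eta/(2N)$.

On an interval of length at most $\theta$, put $h_i:=v(s_i)-\hat y(s_i)$. Then $Q(s_i)h_i=h_i$, because $s_i\in K$. Also $\|h_i\|\le2R$ by (19), as long as the accumulated defect is at most $\eta$.

Choose a measurable selection $\xi(t)\in\partial\varphi_t(h_i)$ (see [5, Chapters III and VII]). We have $\|\xi\|\le\Lambda$. Moreover $Q\xi=\xi$, since $\varphi_t$ is constant along $\ker Q(t)$. Set

$$w:=\hat y+Qh_i,\qquad\ell(t):=w(s_i)-w(t)-\int_{s_i}^t\xi\,d\tau,$$

and define

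$$v:=w+Q\ell\ \text{ on }[s_i,s_{i+1}[,\qquad v(s_{i+1}):=P_{D_\delta(s_{i+1})}v(s_{i+1}-).$$

Let $\sigma:=|d\hat y|+|dQ|+(\Lambda+\beta)dt$ on $[c,c']$. Below, $M$ denotes constants independent of $\theta$ and of the partition. Since $\sigma$ is finite and has no atoms,

$$\|\ell\|\le\lambda(\theta):=M\sup_t\sigma([t,t+\theta])\longrightarrow0\quad\text{as }\theta\downarrow0 .$$

If $\lambda(\theta)\le R$, then $v=\hat y+Q(h_i+\ell)$ with $\|h_i+\ell\|\le3R$. Thus $v$ takes its values in $D^0$, and $\rho_v\le M\sigma$. Condition (15) holds on $]s_i,s_{i+1}]$ with zero defect.

To check (14), note that

$$dv=(\mathrm{Id}-Q)\,dw+(dQ)\ell-\xi\,dt.\tag{20}$$

Let $t\in K$ and $z\in D(t)$. Then $v(t)-z\in Q(t)X$, so the first term of (20) contributes nothing to $\langle v-z,dv\rangle$. The second contributes at most $\lambda(\theta)\|v-z\|\,|dQ|$. For the third, we have $\varphi_t(z-\hat y)=f_t(z)$, and so almost everywhere

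$$\begin{aligned}\langle\xi,z-v\rangle&=\langle\xi,z-\hat y-h_i-\ell\rangle\\&\le f_t(z)-\varphi_t(h_i)+\Lambda\|\ell\|\le f_t(z)-f_t(v)+2\Lambda\lambda(\theta).\end{aligned}$$

Outside $K$ we use (10). Consequently (14) holds with defect $2\lambda(\theta)\sigma$ on $K$ and $M\sigma$ outside $K$.

The points outside $K$ in these short intervals belong to the union $G_\theta$ of the gaps of length at most $\theta$. The total defect of the short intervals is therefore at most

$$2\lambda(\theta)\sigma([c,c'])+M\sigma(G_\theta).$$

Since $G_\theta\downarrow\emptyset$ as $\theta\downarrow0$, we can fix $\theta$ in advance so that this quantity is at most $\eta/2$ and $\lambda(\theta)\le R$. The accumulated defect then never exceeds $\eta$, and the construction reaches $c'$.

**Step 3. Continuation up to $b$.** Let $x=y(a)$ with $y\in\mathcal Y$. On a short interval $[a,a']$, follow $y+\delta\chi(\bar y-y)$, where $\chi$ increases linearly from $0$ to $1$. For $a'$ close to $a$, its defect is at most $\delta(\sup\|\bar y-y\|+1)$. If $a'\notin K$, continue by Step 1 with defect at most $\delta$. We arrive at a time $c_0\in K$ with $v(c_0)\in D_\delta(c_0)$.

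Consider the triples $(c,v,\nu)$ in which $v$ is a $\delta$-approximate solution on $[a,c]$ extending this initial piece, and

$$c\in K,\qquad v(c)\in D_\delta(c),\qquad\nu(]c_0,c])\le\delta(c-c_0).$$

Order them by extension. A chain without a largest element defines a $\delta$-approximate solution on an interval $[a,c^*[$, where $c^*\in K$ because $K$ is closed. Lemma 2.3 and Step 1 extend it to $c^*$ without additional defect. By Zorn's lemma there is a maximal triple, and Step 2 forces $c=b$ for it.

We have thus found a $\delta$-approximate solution on $[a,b]$ with $v(a)=x$ and $|\nu|=O(\delta)$.

**Step 4. Removing the contraction.** Put $e:=\frac12\|v-\bar y\|^2$ and $M:=\sup\|v-\bar y\|$. Since $\bar y\in\mathcal Y_\delta$, Lemmas 3.2 and 2.1(ii) show that $M$ stays bounded as $\delta\downarrow0$. By Lemma 3.2, the function

$$t\mapsto e(t)-(1+M)(\rho_{\bar y}+\nu)(]a,t])$$

is nonincreasing. Hence the numbers $j(t):=\max\{e(t-)-e(t),0\}$ have a sum that is bounded independently of $\delta$.

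For $z\in D(t)$, let $z_\delta:=(1-\delta)z+\delta\bar y(t)$. Then

$$(1-\delta)\langle v(t)-v(s),v(t)-z\rangle=\langle v(t)-v(s),v(t)-z_\delta\rangle+\delta\langle v(s)-v(t),v(t)-\bar y(t)\rangle .$$

By (15) and (17), the upper limit of the right side as $s\uparrow t$ is at most

$$(1+M)\nu(\{t\})(1+\|v(t)-z\|)+\delta j(t).$$

So $v$ is an approximate solution whose defect is $2(1+M)\nu$ plus an atom of mass $2\delta j(t)$ at each $t$. The total mass is $O(\delta)$, which proves that $[a,b]$ is solvable. □

## 4. Existence, uniqueness and properties of solutions

Two examples explain the presence of $D(t)$ in (8) and the form of the jump rule (6).

**Example 4.1.** (i) Let $X=C(t)=\mathbb R$ and $f_t(x)=w(t)x^2-x$, where $w\ge0$ is finite, measurable, and integrable on no interval. Then $\mathcal Y=\{0\}$. The zero function does not satisfy $\dot u=1-2wu$, so (2) has no absolutely continuous solution. It does satisfy (8), because $\mathrm N_{D(t)}(0)=\mathbb R$.

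(ii) Let $X=\mathbb R^2=\mathbb C$ and $f=0$. Take $C(t)=\mathbb Re^{it/(1-t)}$ for $t<1$, and $C(1)=\{0\}$. Then $D=C$. The solution starting at $1$ is $u(t)=e^{it/(1-t)}$ for $t<1$, with $u(1)=0$. It has infinite variation and no left limit at $1$.

**Theorem 4.2.** *Assume (3) and (7); in finite dimensions, (7) only requires $\mathcal Y\ne\emptyset$. For every $[a,b]\subset T$ and $x\in D(a)$, there is exactly one solution $u$ on $[a,b]$ with $u(a)=x$. For any two solutions $u$ and $u'$,*

$$\|u(t)-u'(t)\|\le\|u(s)-u'(s)\|\qquad(a\le s\le t\le b).\tag{21}$$

**Proof.** By Proposition 3.5, there are approximate solutions $v_n$ with $v_n(a)\to x$ and $|\nu_n|\to0$. By Lemma 3.3 they converge uniformly. The limit $u$ is a bounded right-continuous selection of $D$ with $u(a)=x$.

Pass to the limit in (16), using (3), the lower semicontinuity of $f_t$ and Fatou's lemma. We find that $u$ has finite energy and satisfies (5).

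Fix $t>a$. By (5), (10) and Lemma 2.3, the limit $q:=\lim_{s\uparrow t}P_{L(t)}u(s)$ exists. Uniform convergence allows us to pass to the limit in (15), which gives

$$\langle u(t)-q,u(t)-z\rangle=\lim_{s\uparrow t}\langle u(t)-u(s),u(t)-z\rangle\le0\quad\text{for all }z\in D(t).$$

Thus $u(t)=P_{D(t)}q=\lim_{s\uparrow t}P_{D(t)}u(s)$, and $u$ is a solution.

If $u'$ is any solution, then (18) applied to $u'$ and $v_n$ gives $\sup\|u'-u\|\le\|u'(a)-x\|$. This proves uniqueness. The same argument on $[s,b]$ proves (21). □

We first check that the classical solutions, including those defined by differential measures, are recovered.

**Corollary 4.3.** *Assume (3) and (7). Let $u$ be a right-continuous selection of $C$ on $T$, of bounded variation, such that*

$$-du=\xi\,dt+\zeta\,d\mu .$$

*Here $\mu$ is a finite nonnegative measure, $\xi$ and $\zeta$ are integrable for $dt$ and $\mu$ respectively, $\xi(t)\in\partial f_t(u(t))$ a.e., and $\zeta(t)\in\mathrm N_{C(t)}(u(t))$ $\mu$-a.e. If $u$ is continuous, or more generally if it is a selection of $D$, then it is the solution starting at $u(0)$.*

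**Proof.** Since $f_t(u)\le f_t(y_0)+\langle\xi,u-y_0\rangle$, the function $u$ has finite energy. If it is continuous, it is therefore admissible, and hence a selection of $D$.

Right-continuous functions of bounded variation satisfy $[\frac12\|e\|^2]_s^t\le\int_{]s,t]}\langle e,de\rangle$ (see [15]). For $e=u-y$ this yields (5). Finally, $u(t-)-u(t)\in\mathrm N_{C(t)}(u(t))\subset\mathrm N_{D(t)}(u(t))$, which gives (6). □

Conversely, every solution satisfies a pointwise inclusion.

**Corollary 4.4.** *Assume (3) and (7). Every solution $u$ on $T$ has an approximate derivative $\dot u$ almost everywhere, and (8) holds. If $X_0=X$, then $u$ has bounded variation and*

$$-\dot u(t)\in\partial f_t(u(t))+\mathrm N_{D(t)}(u(t))\quad\text{for a.e. }t.$$

**Proof.** Each level set of $k$ is covered by the sets $K$ of countably many frames. Fix one such frame. By Lemma 2.3, the function $\bar u:=\bar y+Q(u-\bar y)$ has bounded variation on $J$, and it equals $u$ on $K$. At almost every point of $K$, its derivative is therefore the approximate derivative of $u$.

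Let $(y_j)$ be a sequence dense in $\mathcal Y$ for the uniform norm. Write (5) on $[t,t']$, divide by $t'-t$, and let $t'\downarrow t$ within $K$. The Lebesgue differentiation theorem and the right continuity of $u$ show that, for a.e. $t\in K$, the convex function

$$\psi(z):=f_t(z)-f_t(u(t))+\langle\dot u(t),z-u(t)\rangle$$

is nonnegative at every $y_j(t)$. These points are dense in $D(t)$.

Let $z\in D(t)\cap\operatorname{dom}f_t$ and $z_\lambda:=(1-\lambda)z+\lambda\bar y(t)$, with $0<\lambda<1$. By (11), $\psi$ is bounded above near $z_\lambda$ in $L(t)$, and so it is continuous there relative to $L(t)$. Hence

$$0\le\psi(z_\lambda)\le(1-\lambda)\psi(z)+\lambda\psi(\bar y(t)).$$

Letting $\lambda\downarrow0$ gives (8).

If $X_0=X$, then $Q=\mathrm{Id}$, so $u$ has bounded variation. The subdifferential in (8) splits because, for a.e. $t$, the function $f_t$ is continuous at $y_0(t)\in D(t)$. □

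Say that $D$ is *closed from the left* if $s_n\uparrow t$, $x_n\in D(s_n)$ and $x_n\to x$ imply $x\in D(t)$. In this case no jump rule is needed.

**Corollary 4.5.** *Assume (3) and (7), and let $D$ be closed from the left.*

(i) *Condition (6) follows from the other requirements in the definition of a solution, and all solutions are continuous.*

(ii) *Suppose that $\dim X<\infty$. Put $g_t:=f_t+\mathrm i_{D(t)}$, and let $A_\lambda(t,\cdot)$ be the Yosida approximation of $\partial g_t$. For $x\in D(0)$, the solutions of $\dot u_\lambda=-A_\lambda(t,u_\lambda)$, $u_\lambda(0)=x$, converge uniformly to the solution starting at $x$, as $\lambda\downarrow0$.*

**Proof.** (i) Fix $t$ and a frame at $t$. By Lemma 2.3, $Q(t)u(s)$ converges as $s\uparrow t$. Since $\ker Q(t)$ is finite-dimensional, there are $s_n\uparrow t$ and $z$ with $u(s_n)\to z$. By assumption, $z\in D(t)$.

Apply (5), (10) and Lemma 2.1(ii) on $[s_n,t]$, with $y(t)$ arbitrarily close to $z$. We get $\lim_{s\uparrow t}u(s)=z=u(t)$.

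(ii) The function $t\mapsto d(z,D(t))$ is upper semicontinuous for each $z$. Thus $g$ is a normal integrand outside a negligible set of times. For $y\in\mathcal Y$ and $\xi:=A_\lambda(t,z)\in\partial g_t(z-\lambda\xi)$, we have

$$\langle\xi,y-z\rangle\le f_t(y)-f_t(z-\lambda\xi)-\lambda\|\xi\|^2.\tag{22}$$

Using (22) and (3) when $\|\xi\|>2\beta$, and the Cauchy–Schwarz inequality otherwise, we obtain

$$\langle\xi,y-z\rangle+\tfrac\lambda2\|\xi\|^21_{\{\|\xi\|>2\beta\}}\le2\big(|f_t(y)|+\beta(1+\|y\|)\big)(1+\|z-y\|).\tag{23}$$

Taking $z=y(t)$ shows that $A_\lambda(\cdot,y)$ is integrable. As $A_\lambda(t,\cdot)$ is $1/\lambda$-Lipschitz, $u_\lambda$ is well defined.

By (23) and Lemma 2.1(ii),

$$\sup_{[s,s']}\|u_\lambda-y\|\le\|u_\lambda(s)-y(s)\|+\Omega(2\rho_y([s,s'])).\tag{24}$$

In particular, the $u_\lambda$ are bounded by a common constant $M$. Integrating (23) also shows that $\lambda\dot u_\lambda\to0$ in measure. Given $\lambda_n\downarrow0$, pass to a subsequence along which this convergence holds a.e. Note that $u_\lambda+\lambda\dot u_\lambda\in D$ a.e.

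Fix $t>0$ and $\eta\in\,]0,1[$. Choose finitely many $y_j\in\mathcal Y$ whose values at $t$ form an $\eta$-net of $\{z\in D(t):\|z\|\le M+1\}$. By compactness and closedness from the left, their values at $s$ form a $2\eta$-net of $\{z\in D(s):\|z\|\le M+1\}$, for all $s<t$ close to $t$.

Take such an $s$, sufficiently close to $t$, at which $\lambda_n\dot u_{\lambda_n}(s)\to0$. By (24), for large $n$ the function $u_{\lambda_n}$ stays within $4\eta$ of one of the $y_j$ on a fixed neighborhood of $t$. At $t=0$ the same conclusion follows from $x\in D(0)$.

The sequence is therefore equicontinuous, and a further subsequence converges uniformly to a continuous selection $u$ of $D$. By (22), (23) and Fatou's lemma, $u$ has finite energy and satisfies (5). Theorem 4.2 identifies the limit. □

**Remark 4.6.** Take $f=0$ and $X=\mathbb R^n$, so that (2) is the sweeping process. We have $D=C$ whenever $C(t)$ is the closed convex hull of the values at $t$ of a nonempty family of paths. No uniform bound on their variations is required.

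This class contains the sets moving continuously with bounded variation [14], by solving Moreau's problem forwards and backwards. It also contains the lower semicontinuous sets with nonempty interior [13], by using partitions of unity. The dimension of $C(t)$ may change on a Cantor set of times.

Theorem 4.2 says nothing about initial points outside $D(a)$, and this set can be small. For a line through the origin whose continuous angle has infinite variation on every interval, $D(t)=\{0\}$. Sets with no continuous selection of bounded variation are not covered either.

## 5. Optimality of the qualification condition

We no longer assume (7). Call a continuous function $w$ from $T$ into a Hilbert space a *weak primitive* if it is differentiable a.e. and, for some constant $M$ and every $x$, the function $\langle w,x\rangle$ is absolutely continuous with $\int_T|\langle\dot w,x\rangle|\,dt\le M\|x\|$.

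The chain rule for $\|w\|^2$ can fail for such functions. Our construction uses the logarithmic divergence that also underlies the unboundedness of triangular truncation [9].

**Lemma 5.1.** *There are weak primitives $w$ and $z$, with values in separable Hilbert spaces, such that:*

* *$\langle\dot w,w\rangle=\langle\dot z,z\rangle=0$ a.e.;*
* *$w(0)=0\ne w(1)$, and $\|w\|$ is nondecreasing;*
* *$\|w\|^2+\|z\|^2$ is constant.*

**Proof. Step 1.** For $N\ge2$, regard $\mathbb C^N$ as a real Hilbert space and put

$$q(\alpha):=(j^{-1}e^{ij\alpha})_{j=1}^N,\qquad S(\theta):=2\sum_{j=1}^Nj^{-2}\sin j\theta,\qquad\chi_N(t):=d(t,\tfrac1N\mathbb Z).$$

On $[0,1/N]$ we have $S'\ge2\cos(1)\sum_{j\le N}j^{-1}\ge\log N$. Thus

$$\kappa_N^2:=\frac1{2NS(1/N)}\le\frac1{2\log N}.$$

The equation $\kappa_N^2S(\theta(t))=\chi_N(t)$ defines a Lipschitz function $\theta:T\to[0,1/N]$. It rises from $0$ to $1/N$ and returns to $0$ exactly $N$ times. Hence $\theta=\alpha_1-\alpha_2$, where $\alpha_1$ and $\alpha_2$ are Lipschitz and nondecreasing from $0$ to $1$.

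Define $p_N^\pm:=\kappa_N(q\circ\alpha_1\pm i\,q\circ\alpha_2)$. Expanding the norm gives

$$\|p_N^\pm\|^2=c_N\pm\chi_N,\qquad c_N:=2\kappa_N^2\sum_{j\le N}j^{-2}.$$

By the Cauchy–Schwarz inequality and Parseval's identity, $\int_0^1|\langle q'(\alpha),x\rangle|\,d\alpha\le\sqrt{2\pi}\|x\|$. Consequently

$$\|p_N^\pm\|\le3\kappa_N,\qquad\int_T|\langle\dot p_N^\pm,x\rangle|\,dt\le6\kappa_N\|x\|.\tag{25}$$

**Step 2.** Choose $N_n\ge2^n$ with $\kappa_{N_n}\le2^{-n}$. Put $\phi_0(t):=t$ and $\phi_n:=\phi_{n-1}+\chi_{N_n}\circ\phi_{n-1}$. Each $\phi_n$ maps $T$ onto $T$ and is piecewise affine, with slopes $0$ and $2^n$. The sequence converges uniformly to a nondecreasing function $\phi$.

Outside a closed set of measure $2^{-n}$, the function $\phi_n$ is locally constant. On any interval where it is constant, so are $\phi$ and all $\phi_j$ with $j\ge n$.

In the Hilbert sum $H:=\mathbb R\oplus\bigoplus_n\mathbb C^{N_n}$, define

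$$w^+(t):=\big(\sqrt{1+t},\,(p_{N_n}^+(\phi_{n-1}(t)))_{n\ge1}\big),\qquad w^-(t):=\big(\sqrt{2-t},\,(p_{N_n}^-(\phi_{n-1}(t)))_{n\ge1}\big).$$

Near almost every $t$, only finitely many components vary. Together with (25), this shows that $w^\pm$ are weak primitives. With $c:=\sum c_{N_n}$, we have

$$\|w^+\|^2=1+c+\phi,\qquad\|w^-\|^2=2+c-\phi .$$

Since $\dot\phi=0$ a.e., it follows that $\langle\dot w^\pm,w^\pm\rangle=0$ a.e.

**Step 3.** Let $\gamma:=\|w^+(0)\|/\|w^+(1)\|<1$. Choose a linear isometry $U$ of $H$ with $\gamma Uw^+(1)=w^+(0)$. For $n\ge0$, put $\tau_n(t):=\min\{1,\max\{0,2^{n+1}t-1\}\}$. Define $w(0):=0$ and

$$w(t):=\gamma^nU^nw^+(\tau_n(t))\ \text{ on }[2^{-n-1},2^{-n}],\qquad z(t):=\big(\gamma^nw^-(\tau_n(t))\big)_{n\ge0}\in\ell^2(H).$$

The pieces of $w$ match at their endpoints, and $\sum\gamma^n<\infty$. So $w$ and $z$ are weak primitives with the first two properties. The continuous function $\|w\|^2+\|z\|^2$ is constant on each $[2^{-n-1},2^{-n}]$, and hence on $T$. □

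**Theorem 5.2.** *Let $C\equiv X$, and let $B\subset X$ be nonempty, bounded, closed, convex and symmetric. The following assertions are equivalent.*

(i) *$B$ contains a ball, centred at the origin, of a closed subspace of finite codimension.*

(ii) *For every convex normal integrand satisfying (3) and $\sup_Bf_t\le m(t)$ for some $m\in L^1(T)$, exactly one solution on $T$ starts from each point of $D(0)$.*

*If (i) fails, then (ii) fails for an integrand*

$$f_t(x)=|\langle a_1(t),x\rangle|+|\langle a_2(t),x\rangle|$$

*for which $I_f$ is Lipschitz and $D\equiv X$. For this integrand, a continuum of continuous solutions start from one point, and each of them satisfies $-\dot u\in\partial f_t(u)$ a.e.*

**Proof.** The implication (i) ⇒ (ii) is Theorem 4.2 with $y_0=0$. Assume that (i) fails.

We claim that every closed subspace $Y$ of finite codimension contains unit vectors at which the support function $\sigma_B$ is arbitrarily small. Otherwise, by separation, the weakly compact convex set $P_YB$ contains a ball of $Y$. Then $X_B:=\operatorname{span}B$ has a finite-dimensional algebraic complement $F$ in $X$.

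Normed by the gauge of $B$, the space $X_B$ is a Banach space. By the open mapping theorem, addition is an isomorphism from $X_B\times F$ onto $X$. Thus $X_B$ is closed and $B$ contains a ball of it, a contradiction. The claim lets us choose inductively an orthonormal sequence $(e_n)$ with $\sigma_B(e_n)\le2^{-n}$.

Realize the two Hilbert spaces of Lemma 5.1 as mutually orthogonal subspaces of $\overline{\operatorname{span}}\{e_n\}$, and take $a_1:=\dot w$ and $a_2:=\dot z$. Then $0\le I_f\le M\|\cdot\|$ for some $M$. So the seminorm $I_f$ is Lipschitz, all constant paths are admissible, and $D\equiv X$. Moreover,

$$\sup_Bf_t\le\sum_n2^{-n}f_t(e_n),$$

and the right side is integrable.

For $\lambda\in[-1,1]$, put $u_\lambda:=\lambda w+z$. These continuous functions are distinct, and they all start at $z(0)$. By Lemma 5.1, $\|u_\lambda\|$ is nonincreasing. For a.e. $t$ we also have $f_t(u_\lambda)=0$ and $-\langle\dot u_\lambda,\cdot\rangle\le f_t$. In particular, $-\dot u_\lambda\in\partial f_t(u_\lambda)$ a.e.

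It remains to verify (5). Let $y$ be a path, and write $dy=y'|dy|$ with $\|y'\|=1$. Since $u_\lambda$ is a weak primitive, the function $(\tau,\tau')\mapsto\langle\dot u_\lambda(\tau),y'(\tau')\rangle$ is integrable for $d\tau\otimes|dy|$. Fubini's theorem gives

$$[\langle u_\lambda,y\rangle]_s^t=\int_s^t\langle u_\lambda,dy\rangle+\int_s^t\langle\dot u_\lambda,y\rangle\,d\tau .$$

Therefore

$$\begin{aligned}\Big[\tfrac12\|u_\lambda-y\|^2\Big]_s^t-\int_s^t\langle y-u_\lambda,dy\rangle&=\Big[\tfrac12\|u_\lambda\|^2\Big]_s^t-\int_s^t\langle\dot u_\lambda,y\rangle\,d\tau\\&\le\int_s^t\big(f_\tau(y)-f_\tau(u_\lambda)\big)d\tau .\end{aligned}$$

This is (5), and (6) holds by continuity. □
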